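\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\sloppy

\begin{center}
{\large\bf Eigenvalue Jacobians, Diophantine approximation and first recurrence times for the Anderson model}
\end{center}
\begin{center}
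Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}

{\bf Abstract}: We determine, up to a subexponential factor, the first time at which $e^{2\pi itH}$ comes back close to the identity, where $H$ is the Anderson model on a box of $\Z^d$ with $N$ sites. The dimension and the strength of the disorder are arbitrary. The potential is assumed to have a density of bounded variation, supported on a compact interval containing $0$. With high probability, the $N$ eigenvalues first return together to an arc of relative length $\epsilon<1$ at time $\epsilon^{-N}e^{o(N)}$. For $f$ close enough to $1$, the normalized trace first returns above $f$ at time $e^{N\Phi(f)+o(N)}$, where $\Phi$ is an explicit rate function. The main tool is a lower bound on the Jacobian of the map from the potential to the whole spectrum, which does not rely on localization. We also compute the recurrence time of the disordered free Fermi gas. Finally, when the hopping term is an arbitrary Hermitian matrix of bounded norm and $\epsilon$ is small, we exclude returns between the times $N^C$ and $(C\epsilon)^{-N}$.

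\section{Summary and main results}

A quantum system with energies $\lambda_1,\dots,\lambda_N$ recurs when the phases $t\lambda_j$ are all close to integers. If these phases behaved like independent uniform variables, the first recurrence would occur at a time inversely proportional to the volume of the allowed region of the torus. This is the picture behind the estimates of Allahverdyan, Balian and Nieuwenhuizen \cite{ABN} and the conjectures of Marchal \cite{Marchal} on Haar unitary matrices. We prove that it gives the correct exponential rate for the Anderson model on a box with $N$ sites, in every dimension $d$ and at every disorder. This model is local, has only $N$ random parameters, and has no explicit eigenvalue density.

The potential is i.i.d., with a density of bounded variation supported on a compact interval containing $0$. Set
\begin{equation}\label{defY}
Y=N^{1-\frac1{2d}}\ln^2N=o(N).
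\end{equation}
Our main results hold with probability tending to $1$ as $N\to\infty$.
\begin{itemize}
\item Let $\Omega$ be a symmetric convex window which contains a cube of polynomially small side and lies in a cube of fixed side less than $1$. Theorem \ref{ThWindow} states that the first return time of the phases to $\Omega$ is $|\Omega|^{-1}e^{O(Y)}$, both in continuous and in discrete time. In particular the first strong return time of \cite{Marchal} is $\epsilon^{-N}e^{O(Y)}$. Another window gives the recurrence time of the disordered free Fermi gas (corollary \ref{CorFermi}).
\item Theorem \ref{ThWeak} states that the normalized trace first returns above the level $f$ at time $e^{N\Phi(f)+o(N)}$, if $f$ is close enough to $1$. For every $f\in(0,1)$ the same holds for the first return after a transient $e^{O(Y)}$. This transient can be taken bounded if $d=1$ or if the disorder is large.
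\item Theorem \ref{ThAny} allows any Hermitian hopping matrix of bounded norm. For small $\epsilon$ there is no strong return between the times $N^C$ and $(C\epsilon)^{-N}$.
\end{itemize}
Section \ref{SecDef} contains the definitions and the known results that we use. Section \ref{SecJac} proves the central estimate, a lower bound on $|\det(|\psi_j(x)|^2)|$, where the $\psi_j$ are the eigenvectors. Section \ref{SecPhases} turns such bounds into independence of the phases. Short and long times are treated in sections \ref{SecShort} and \ref{SecLong}, and the main theorems follow in section \ref{SecFirst}. Three technical proofs are given in the appendices.

\section{The Anderson model and its return times}\label{SecDef}

\subsection{Recurrence times for correlated spectra}

In their study of quantum measurements, the authors of \cite{ABN} need the recurrence time of an apparatus to be inaccessibly large. For $N$ independent random frequencies and a threshold $f$ they estimate it to be of order $e^{Nf^2}$, and they point out that a realistic spectrum is correlated. Marchal \cite{Marchal} took up this question for Haar unitary matrices. He introduced the strong, weak and real-part returns used below, and conjectured an exponential law, on the scale $\epsilon^{-N}$, for the first strong return. An earlier heuristic is due to Peres \cite{Peres}.

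Most rigorous work concerns the \emph{mean} spacing of recurrences over an infinite time, see \cite{Kac,RPA,LPC}. This only requires the absence of exact resonances, and gives no lower bound on the first recurrence. For fixed $N$ and shrinking windows, limit laws for hitting times are obtained in \cite{DMS}. For growing $N$, Minkowski's theorem gives a return to $\Omega$ before the time $2^N/|\Omega|$. The closest result to ours is due to Kotowski and Oszmaniec \cite{KO}. They prove a general upper bound by packing, and a lower bound of the same form for small windows when the eigenvalues are independent and uniform. They leave open the case of local non-commuting Hamiltonians. Here we treat local non-interacting models, and our upper and lower bounds have the same exponential rate.

The difficulty is that we need the joint law of almost all the eigenvalues at an exponentially small resolution. The Wegner and Minami estimates count eigenvalues in a single interval. Aizenman and Warzel \cite{AW} showed that their naive extension to several intervals is false. They proved a substitute which requires a lower bound on determinants $\det(|\psi_j(x)|^2)$, and asked whether such a bound typically holds for overlapping eigenvectors. For two localized eigenvectors such determinants were estimated by Klopp \cite{Klopp}. We give a bound for all $N$ eigenvectors at once.

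\subsection{Definition of the return times}

We write $\ee(x)=e^{2\pi ix}$ and $\T=\R/\Z$. The notation $|\cdot|$ stands for the Euclidean norm of a vector, the volume of a region or the cardinality of a finite set.

Let $\Lambda=\{1,\dots,L\}^d$ and $N=L^d$. The Anderson model is the matrix
\[
H=A+\diag(V_x)_{x\in\Lambda},
\]
where $A$ is the adjacency matrix of $\Lambda$. \textbf{Throughout the article the $V_x$ are i.i.d., with a fixed density $\varrho$ of bounded variation whose support is a compact interval containing $0$.} An example is the uniform law on $[-W,W]$, for any $W>0$. We denote by $H_\Gamma$ the restriction to a set of sites $\Gamma$ and by $H_\infty$ the operator on $\ell^2(\Z^d)$. We fix $D\ge2$ such that all these operators have norm at most $D-1$. Let $\lambda=(\lambda_1,\dots,\lambda_N)$ be the eigenvalues of $H$ in increasing order, with normalized eigenvectors $\psi_j$. The unitary matrix $U^t=\ee(tH)$ has eigenvalues $\ee(t\lambda_j)$.

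\begin{definition}
Fix an integer $p\ge3$. A \textbf{window} is a closed convex set $\Omega=-\Omega\subset\R^N$ such that
\[
[-N^{-p},N^{-p}]^N\subset\Omega\subset\left[-\tfrac12+\tfrac1p,\tfrac12-\tfrac1p\right]^N.
\]
\end{definition}

We consider the following notions.
\begin{itemize}
\item A time $t$ is an \textbf{$\Omega$-return} if $t\lambda\in\Omega+\Z^N$. For $\Omega=[-\frac\epsilon2,\frac\epsilon2]^N$ it is a \textbf{strong return}: every eigenvalue of $U^t$ lies in the arc from $e^{-i\pi\epsilon}$ to $e^{i\pi\epsilon}$.
\item Given $f\in(0,1)$, the time $t$ is a \textbf{weak return} if $|\Tr U^t|\ge fN$, and a \textbf{real-part return} if $\mathrm{Re}\Tr U^t\ge fN$.
\item In each case the \textbf{first return time} is the infimum of the returns which are preceded by a positive time that is not a return. We denote these times by $\tau_\Omega$, $\tau_{\rm strong}$, $\tau_{\rm weak}$ and $\tau_{\rm real}$. We also write $n_\Omega$ for the smallest positive integer which is an $\Omega$-return.
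\end{itemize}
Constants may depend on $d$, $\varrho$, $D$ and $p$, and $N$ is always large enough. ``With high probability'' means with probability $1-o(1)$.

\subsection{Known results on the spectrum}

We use three standard facts. The first one consists of the Wegner and Minami estimates, in the form given in \cite{CGK}.

\begin{proposition}\label{PropWM}
Let $A$ be any Hermitian $n\times n$ matrix and consider an interval of length $s$. The probability that $A+\diag(V_x)$ has an eigenvalue in this interval is at most $\|\varrho\|_\infty ns$. The probability that it has at least two is at most $(\|\varrho\|_\infty ns)^2/2$.
\end{proposition}

Let $\gap$ denote the smallest distance between two eigenvalues. Covering $[-D,D]$ by overlapping intervals of length $2s$ gives
\begin{equation}\label{Minami}
\P(\gap(H_\Gamma)\le s)\le C|\Gamma|^2s .
\end{equation}
The second fact concerns the density of states $\nu(\cdot)=\E\langle\delta_0,\mathbf 1_{(\cdot)}(H_\infty)\delta_0\rangle$, see \cite{Kirsch}.

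\begin{proposition}\label{PropDOS}
The measure $\nu$ has a bounded density, and its support is the interval $\Sigma=[-2d,2d]+\supp\varrho$. Almost surely, the empirical measure of the eigenvalues of $H$ converges weakly to $\nu$ as $L\to\infty$.
\end{proposition}

The third fact is localization at the edge of the spectrum \cite{AM,ASFH}. We refer to \cite{Stolz} for this formulation, to \cite{KS} for $d=1$ and to \cite{Simon} for simplicity.

\begin{proposition}\label{PropLoc}
There is an open interval $I$ with $\kappa=\nu(I)>0$ in which the spectrum of $H_\infty$ is almost surely pure point and simple, and such that
\[
Q(x,y)=\sup_{t\in\R}\left|\langle\delta_x,\ee(tH_\infty)\mathbf 1_I(H_\infty)\delta_y\rangle\right|
\quad\text{satisfies}\quad \E\,Q(x,y)\le Ce^{-|x-y|/C}.
\]
One can take $I=\R$ if $d=1$, or if the disorder is large, that is, after multiplying the potential by a large enough constant.
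\end{proposition}

Localization is used only for short times, and only inside $I$. We assume nothing about the rest of the spectrum.

\section{The Jacobian of the eigenvalues}\label{SecJac}

By first order perturbation theory,
\[
\frac{\partial\lambda_j}{\partial V_x}=M_{xj},\qquad\text{where } M_{xj}=|\psi_j(x)|^2 .
\]
Thus the gradient of $\xi\cdot\lambda$ is $M\xi$ for every $\xi\in\R^N$. The matrix $M$ is doubly stochastic, so its singular values satisfy $1=\sigma_1\ge\dots\ge\sigma_N\geq 0$. We define $M_\Gamma$ in the same way from $H_\Gamma$, and set $\mathcal L(\Gamma)=-\E\ln|\det M_\Gamma|\ge0$.

\begin{theorem}\label{ThJac}
If $\Gamma$ has $n\ge2$ sites and $y\in\Gamma$, then $\mathcal L(\Gamma)\le\mathcal L(\Gamma\setminus y)+Cn\ln n$. Moreover
\[
\mathcal L(\Lambda)\le CN^{2-\frac1d}\ln^2N .
\]
\end{theorem}

What matters is that this bound is $o(N^2)$, so that only $o(N)$ singular values can be exponentially small. The proof removes a site by looking at the leading coefficient in its potential. A qualitative form of this device is used in \cite[Appendix B]{AW} to prove that the spectrum is simple. We make it quantitative as one does for Mahler measures, and remove the sites in the order of nested dissection \cite{George}.

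\begin{proof}
By \eqref{Minami} all the spectra below are almost surely simple. In this proof $\lambda_1<\dots<\lambda_n$ are the eigenvalues of $H_\Gamma$. Let $\chi$ and $\chi_x$ be the monic characteristic polynomials of $H_\Gamma$ and $H_{\Gamma\setminus x}$. The ratio $\chi_x/\chi$ is a diagonal entry of the resolvent, so $|\psi_j(x)|^2=\chi_x(\lambda_j)/\chi'(\lambda_j)$.

Let $P_\Gamma$ be the determinant of the $n\times n$ matrix of the coefficients of the $\chi_x$, and let $\Delta_\Gamma=\prod_{i<j}(\lambda_j-\lambda_i)$. We have $|\det(\chi_x(\lambda_j))|=|P_\Gamma|\Delta_\Gamma$ and $\prod_j|\chi'(\lambda_j)|=\Delta_\Gamma^2$. Therefore
\begin{equation}\label{detM}
|\det M_\Gamma|=|P_\Gamma|/\Delta_\Gamma .
\end{equation}
We argue by induction on $n$, starting from $\mathcal L=0$ for a single site. We may thus assume that $P_{\Gamma\setminus y}\neq0$ almost surely.

The polynomial $\chi_y$ is monic of degree $n-1$ and does not depend on $V_y$. For $x\ne y$, the polynomial $\chi_x$ is affine in $V_y$, and the coefficient of $-V_y$ is the characteristic polynomial of $H_{\Gamma\setminus\{x,y\}}$, of degree $n-2$. Hence $P_\Gamma$ has degree $n-1$ in $V_y$, with leading coefficient $\pm P_{\Gamma\setminus y}$:
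\begin{equation}\label{lead}
|P_\Gamma|=|P_{\Gamma\setminus y}|\prod_{i=1}^{n-1}|V_y-\zeta_i| .
\end{equation}
The roots $\zeta_i\in\mathbb C$ do not depend on $V_y$, so $\E\ln_+|V_y-\zeta_i|^{-1}\le2\|\varrho\|_\infty$.

Let $\mu_1<\dots<\mu_{n-1}$ be the eigenvalues of $H_{\Gamma\setminus y}$. By interlacing, $\lambda_j-\lambda_i\le\mu_j-\mu_{i-1}$ for $2\le i<j\le n-1$. Each difference of two non-consecutive $\mu$'s appears exactly once in this way. The other $2n-3$ factors of $\Delta_\Gamma$ are at most $2D$. This gives
\begin{equation}\label{vdm}
\Delta_\Gamma\le(2D)^{2n}\,\gap(H_{\Gamma\setminus y})^{-(n-2)}\,\Delta_{\Gamma\setminus y},
\end{equation}
where the gap factor is absent if $n=2$. By \eqref{Minami}, $\E\ln_+\gap(H_{\Gamma\setminus y})^{-1}\le C\ln n$. The first assertion follows from \eqref{detM}, \eqref{lead} and \eqref{vdm}.

Let $\mathcal L_m$ be the maximum of $\mathcal L$ over rectangular boxes with sides at most $2^m-1$. Remove from such a box its $d$ middle hyperplanes, which contain at most $d\,2^{m(d-1)}$ sites. What remains consists of at most $2^d$ mutually non-adjacent boxes with sides at most $2^{m-1}-1$. Its matrix $M$ is block diagonal up to a permutation of the columns, so $\mathcal L$ is additive over these boxes. Hence
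\[
\mathcal L_m\le2^d\mathcal L_{m-1}+Cm\,2^{m(2d-1)} .
\]
Since $2d-1\ge d$, we get $\mathcal L_m\le Cm^22^{m(2d-1)}$, which proves the second assertion.
\end{proof}

\section{From the Jacobian to independent phases}\label{SecPhases}

The results of this section hold for any Hermitian matrix $A$, as long as $\|H\|\le D-1$.

\subsection{Adding a small noise}

Let $Z$ be a standard Gaussian vector of $\R^N$, independent of $V$. For $\alpha>0$ let $\lambda^\alpha$ be the vector of ordered eigenvalues of $H^\alpha=H+\alpha\diag(Z)$. Since $\varrho$ has bounded variation, $\|\varrho(\cdot+s)-\varrho\|_1\le C|s|$, and therefore
\begin{equation}\label{TV}
d_{\rm TV}\big(\text{law of }H^\alpha,\ \text{law of }H\big)\le CN\alpha .
\end{equation}
We may thus study $H^\alpha$ in place of $H$, and do so conditionally on $H$. We write $\P_Z$ and $\E_Z$ for the conditional probability and expectation. The matrix $M$ is always that of $H$. The following non-stationary phase estimate is proved in appendix \ref{AppOsc}.

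\begin{lemma}\label{LemOsc}
Assume that $\gap(H)\ge N^{-3}$. If $\xi\in\R^N$ satisfies $|\xi|\ge\alpha^{-2}$ and $|M\xi|\ge N^{10}\alpha|\xi|$, then $|\E_Z\,\ee(\xi\cdot\lambda^\alpha)|\le e^{-N^2}$.
\end{lemma}

\subsection{Probability of visiting a set}

Put $\omega=N^{-p-1}$ and $R=N^{2p+5}$. Let $\mathcal K$ be the probability density on $\T$ proportional to $\cos^{2R}(\pi x)$. It is a trigonometric polynomial of degree $R$, and its mass outside $[-\omega,\omega]$ is at most $(2R+1)e^{-\pi^2N^3}$.

For a set of indices $J$ and a closed set $S\subset\T^J$, let $S^r$ be the closed $r$-neighborhood of $S$ for the sup norm, and let $F_S=\mathbf 1_S*\mathcal K^{\otimes J}$. The frequencies of $F_S$ satisfy $|a|_\infty\le R$, and
\begin{equation}\label{smooth}
\begin{gathered}
0\le F_S\le1,\qquad \widehat F_S(0)=|S|,\qquad|\widehat F_S(a)|\le|S|,\qquad\sum_a|\widehat F_S(a)|^2\le|S|,\\
F_S(\theta)\ge\tfrac12\ \text{ if }\ \theta+[-\omega,\omega]^J\subset S,\qquad F_S(\theta)\le e^{-N^2}\ \text{ if }\ \theta\notin S^\omega .
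\end{gathered}
\end{equation}

\begin{corollary}\label{CorInd}
Assume that $\gap(H)\ge N^{-3}$, and that $|Ma|\ge N^{10}\alpha|a|$ for all vectors $a$ supported in a non-empty set $J$. Then for $t\ge\alpha^{-2}$ and every continuous function $F$ on $\T^J$,
\begin{equation}\label{indep}
\Big|\E_ZF(t\lambda^\alpha_J)-\int F\Big|\le e^{-N^2}\sum_a|\widehat F(a)| .
\end{equation}
Moreover, for every closed set $S\subset\T^J$ and every $T\ge1$,
\begin{equation}\label{visit}
\P_Z\big(t\lambda^\alpha_J\in S\text{ for some }t\in[\alpha^{-2},T]\big)\le C\omega^{-1}T\,|S^{2\omega}|+e^{-N^2}.
\end{equation}
\end{corollary}

\begin{proof}
For \eqref{indep}, apply lemma \ref{LemOsc} to $\xi=ta$ for each frequency $a\ne0$.

For \eqref{visit}, note that the hypothesis forces $\alpha\le N^{-10}$. So $\|H^\alpha\|\le D$ outside an event of probability $e^{-N^2}$. A visit to $S$ then gives a visit to $S^\omega$ at a point of a grid of mesh $\omega/D$ in $[\alpha^{-2},T]$. At that point $F_{S^{2\omega}}(t\lambda_J^\alpha)\ge1/2$. By \eqref{indep}, this has probability at most $2|S^{2\omega}|+2(2R+1)^Ne^{-N^2}$ for each point of the grid. The first term dominates, because $|S^{2\omega}|\ge\omega^N$ when $S$ is not empty.
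\end{proof}

The sets $J$ will be provided by the following elementary lemma.

\begin{lemma}\label{LemCoord}
Let $K\subset\R^N$ be a subspace of dimension $k$. There are a set $J$ of $N-k$ indices and a $k\times(N-k)$ matrix $B$ with entries in $[-1,1]$ such that:
\begin{itemize}
\item[(a)] $K^\perp=\{(y,By):y\in\R^J\}$;
\item[(b)] $\dist(a,K)\ge|a|/N$ for every $a$ supported in $J$;
\item[(c)] at most $(2R+1)^k$ vectors $a\in\Z^N$ satisfy $|a|_\infty\le R$ and $\dist(a,K)<\frac1{2N}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take an $N\times k$ matrix whose columns span $K$. Let $J^c$ index $k$ rows whose minor has maximal modulus. By Cramer's rule, $K=\{(-B^{\mathsf T}z,z):z\in\R^k\}$ with $|B_{ij}|\le1$. This gives (a), and also $\|B\|\le N/2$. If $(a,0)$ is at distance $r$ from $(-B^{\mathsf T}z,z)$, then $|z|\le r$ and $|a|\le r+\|B\|r\le Nr$, which is (b). By (b), two vectors as in (c) which agree on $J^c$ are equal.
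\end{proof}

\section{Short times}\label{SecShort}

Theorem \ref{ThJac} is useful only at a resolution finer than $e^{-Y}$, that is, for times larger than $e^{CY}$. Before that, the localized states are enough to prevent a return. Put $T_1=\exp(N^{1-\frac1{4d}})$ and $\widehat\nu_I(t)=\int_I\ee(tE)\,d\nu(E)$.

\begin{proposition}\label{PropShort}
We have the following convergence in probability:
\[
\sup_{0\le t\le T_1}\Big|\frac1N\sum_{\lambda_j\in I}\ee(t\lambda_j)-\widehat\nu_I(t)\Big|\longrightarrow0 .
\]
\end{proposition}

The proof, given in appendix \ref{AppShort}, starts from the usual comparison of localized eigenvalues with those of small independent boxes, as in \cite{Minami,GK}.

\begin{corollary}\label{CorShort}
\emph{(a)} With high probability, the $\Omega$-returns in $[0,T_1/N]$ form an interval $[0,t']$ with $t'<1$.

\emph{(b)} If $f>1-\kappa$, there is a constant $t_0(f)$ such that, with high probability, there is no weak return in $[t_0(f),T_1]$.
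\end{corollary}

\begin{proof}
By the Riemann--Lebesgue lemma, $\widehat\nu_I(t)\to0$ as $t\to\infty$. Since only $(1-\kappa)N+o(N)$ eigenvalues lie outside $I$, we get (b).

For (a), fix a real trigonometric polynomial $g$ of mean zero such that $g\ge1$ on $[-\frac12+\frac1p,\frac12-\frac1p]$. At an $\Omega$-return we have $N^{-1}\sum_{\lambda_j\in I}g(t\lambda_j)\ge\kappa-o(1)$. By proposition \ref{PropShort}, this sum is at most $\kappa/2$ on $[t_0,T_1/N]$ if $t_0$ is a large constant.

Now let $0<t\le t_0$ be an $\Omega$-return. The spectrum of $H$ then avoids open intervals of length $2/(pt_0)$ centered at the points $(m+\frac12)/t$, $m\in\Z$. The interval $\Sigma$ contains $0$ and this spectrum. By proposition \ref{PropDOS}, with high probability every subinterval of $\Sigma$ of length $2/(pt_0)$ contains an eigenvalue. Hence none of the avoided intervals separates an eigenvalue from $0$. This means that $t\|H\|<\frac12$, so that $t\lambda\in\Omega$. Such times form an interval because $\Omega$ is convex, and they are less than $\frac12$ because $\|H\|\ge1$.
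\end{proof}

\section{Long times}\label{SecLong}

\subsection{Regular potentials}

We call $H$ \textbf{regular} if $\gap(H)\ge N^{-3}$ and $|\det M|\ge\exp(-Y^2/\ln N)$. By \eqref{Minami}, theorem \ref{ThJac} and Markov's inequality, $H$ is regular with probability $1-O(1/\ln N)$. In this section a regular $H$ is fixed, and all estimates are uniform in $H$.

The number $k$ of singular values of $M$ below $e^{-Y}$ satisfies $k\le Y/\ln N$. Let $K$ be the span of the corresponding right singular vectors and let $\Pi$ be the orthogonal projection onto $K^\perp$. Then
\begin{equation}\label{MPi}
|M\xi|\ge e^{-Y}|\Pi\xi|\qquad\text{for all }\xi\in\R^N .
\end{equation}
Let $J$ and $B$ be given by lemma \ref{LemCoord}. We choose the scales
\[
\Theta=e^{(4p+12)Y},\qquad\eta=\Theta^{-10},\qquad\alpha=\eta^3,\qquad t_*=\eta^{-9}.
\]
We have $(2R+1)^{k+1}\le\Theta$ and $\alpha^{-2}\le t_*\le T_1/N$. By \eqref{MPi} and lemma \ref{LemCoord}(b), corollary \ref{CorInd} applies to $J$. Thus all but $k=o(N)$ of the phases are essentially independent at each time $t\ge t_*$, and \eqref{visit} will give the lower bounds on return times. The rest of this section produces returns.

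\subsection{A second moment estimate}

Below, $\sum_t$ denotes the sum over the integers of $[t_*,T]$.

\begin{lemma}\label{LemVar}
Let $h(\theta)=\sum_ah_a\ee(a\cdot\theta)$, where $|h_a|\le2$ and the frequencies $a\in\Z^N$ satisfy $|a|_\infty\le R$ and $|\Pi a|\ge\eta$. For $T\le\exp(N^{3/2})$ we have
\[
\E_Z\Big|\sum_th(t\lambda^\alpha)\Big|^2\le\eta^{-10}\,T\sum_a|h_a|^2+1 .
\]
\end{lemma}

\begin{proof}
Put $X_a=h_a\sum_t\ee(ta\cdot\lambda^\alpha)$. We call a pair of frequencies $(a,a')$ \emph{transversal} if $|\Pi a\wedge\Pi a'|\ge\eta^2$.

For a transversal pair and $t,t'\ge t_*$, the vector $\xi=ta-t'a'$ satisfies
\[
|\Pi\xi|\ge\frac{\eta^2\max(t,t')}{R\sqrt N},\qquad|\xi|\le2R\sqrt N\max(t,t').
\]
Hence $|\xi|\ge\eta^3t_*=\alpha^{-2}$, and by \eqref{MPi} we have $|M\xi|\ge e^{-Y}\eta^2|\xi|/(2R^2N)\ge N^{10}\alpha|\xi|$. By lemma \ref{LemOsc}, the transversal pairs contribute at most $4(2R+1)^{2N}T^2e^{-N^2}\le1$ to the second moment.

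If $(a,a')$ is not transversal, then $\dist(a',K+\R a)=|\Pi a\wedge\Pi a'|/|\Pi a|<\eta$. By lemma \ref{LemCoord}(c), applied to $K+\R a$, each $a$ has at most $\Theta$ such partners $a'$. Since $2|X_aX_{a'}|\le|X_a|^2+|X_{a'}|^2$, these pairs contribute at most $\Theta\sum_a\E_Z|X_a|^2$. Finally, lemma \ref{LemOsc} applies to $\xi=(t-t')a$ when $|t-t'|\ge t_*$. So $\E_Z|X_a|^2\le3Tt_*|h_a|^2$, and we conclude with $3\Theta t_*\le\eta^{-10}$.
\end{proof}

\begin{corollary}\label{CorHit}
Let $S\subset\T^J$ be closed, with $|S|\ge\exp(-N^{4/3})$. With $\P_Z$-probability $1-o(1)$, we have $t\lambda_J^\alpha\in S^\omega$ for some integer $t\in[t_*,\eta^{-20}/|S|]$.
\end{corollary}

\begin{proof}
Take $T=\eta^{-20}/|S|$ and $h=F_S-|S|$. By lemma \ref{LemCoord}(b) its frequencies satisfy $|\Pi a|\ge1/N$. Lemma \ref{LemVar} bounds the second moment by $2\eta^{-30}$. So $|\sum_th(t\lambda^\alpha)|\le\eta^{-16}$ with probability $1-o(1)$. In that case $\sum_tF_S(t\lambda_J^\alpha)\ge\eta^{-20}/2-\eta^{-16}>Te^{-N^2}$, and \eqref{smooth} gives the result.
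\end{proof}

\subsection{Bringing back the remaining phases}

An $\Omega$-return also involves the $k$ phases outside $J$, which could be resonant with the others. Applying the pigeonhole principle to all the phases would cost a factor $2^N$. We apply it in $k$ directions only, and combine it with the second moment estimate.

\begin{proposition}\label{PropHit}
Let $\Omega$ be a window. With $\P_Z$-probability $1-o(1)$, we have $t\lambda^\alpha\in\Omega+\Z^N$ for some integer $t\in[t_*,\eta^{-20}/|\Omega|]$.
\end{proposition}

\begin{proof}
Let $T=\eta^{-20}/|\Omega|$, and let $F=F_S$ with $S=(1-\frac1N)\Omega\subset\T^N$. Since $[-\omega,\omega]^N\subset\frac1N\Omega$, we have $F\ge\frac12$ on $(1-\frac2N)\Omega$ and $F\le e^{-N^2}$ outside $\Omega$. It is therefore enough to show that $\sum_tF(t\lambda^\alpha)\ge1$.

\medskip
\underline{Averaging along $K^\perp$}: Let $m',m''\in\Z^J$ have i.i.d.\ coordinates, with law proportional to $e^{-|s|/N}$, $s\in\Z$. Put $m=m'-m''$ and $y=m+u$, where $u$ is independent and uniform on $[-\frac12,\frac12)^J$. The random vector $w=(y,By)$ lies in $K^\perp$ and $\E|w|\le N^4$. We define
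\[
\overline F(\theta)=\E_wF(\theta+w),\qquad
\mathcal N=\{(y_0,By_0+z):|y_0|_\infty\le1,\ |z|_\infty\le\omega\}+\Z^N ,
\]
and we claim that
\begin{equation}\label{Fbar}
\overline F\ge|\Omega|/\Theta\quad\text{on }\mathcal N .
\end{equation}
A shift by $s\in\Z^J$ changes the mass function of $m$ by a factor at most $e^{|s|_1/N}$. So the density of $y+y_0$ is at least $e^{-1}$ times that of $y$. For $\theta\in\mathcal N$ this gives
\[
\overline F(\theta)\ge e^{-1}\,\E\,F(u,Bu+Bm+z).
\]
The last function is at least $\frac12$ when the following two independent events occur.
\begin{itemize}
\item Each coordinate of $Bm$ is within $\omega$ of an integer. Split $\T^k$ into $\omega^{-k}$ cubes of side $\omega$. By the Cauchy--Schwarz inequality, $Bm'$ and $Bm''$ fall in the same cube with probability at least $\omega^k$.
\item The point $(u,Bu)$ lies in $\Omega'=(1-\frac4N)\Omega$. The function $x\mapsto|\{u:(u,Bu+x)\in\Omega'\}|$ is even, and log-concave by the Brunn--Minkowski inequality, so it is maximal at $0$. It is supported in $[-N,N]^k$ and has integral $|\Omega'|$. This event therefore has probability at least $(2N)^{-k}|\Omega'|$.
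\end{itemize}
Since $C(2N/\omega)^k\le(2R+1)^{k+1}\le\Theta$, we obtain \eqref{Fbar}.

\medskip
\underline{The pigeonhole principle}: Write $\{\cdot\}$ for the vector of fractional parts. Classify the integers $t\in[0,T]$ according to the cube of side $\omega$ of $\T^k$ which contains $t\lambda^\alpha_{J^c}-B\{t\lambda^\alpha_J\}$. Some class has at least $T\omega^k\ge T/\Theta$ elements. If $t_1$ is its smallest element, then $(t-t_1)\lambda^\alpha\in\mathcal N$ for every $t$ in the class. At least $T/(2\Theta)$ of these differences exceed $t_*$. Hence, for every value of $Z$,
\begin{equation}\label{main}
\sum_t\overline F(t\lambda^\alpha)\ge\frac{T|\Omega|}{2\Theta^2}=\frac{\eta^{-20}}{2\Theta^2}.
\end{equation}

\medskip
\underline{Comparing $F$ and $\overline F$}: The Fourier coefficients of $F-\overline F$ are $\widehat F(a)(1-\E\,\ee(a\cdot w))$. Since $w\in K^\perp$, the second factor has modulus at most $\min(2,2\pi N^4|\Pi a|)$.

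By lemma \ref{LemCoord}(c), at most $\Theta$ frequencies have $|\Pi a|<\eta$. Their contribution to $\sum_t(F-\overline F)(t\lambda^\alpha)$ is at most $2\pi N^4\eta\,\Theta\,T|\Omega|\le\eta^{-20}\Theta^{-8}$ in modulus. By lemma \ref{LemVar}, the contribution of the other frequencies has second moment at most $5\eta^{-30}$. It is thus at most $\eta^{-16}$ with probability $1-o(1)$. Both contributions are negligible compared with \eqref{main}, which ends the proof.
\end{proof}

\section{First return times}\label{SecFirst}

\subsection{Strong returns and convex windows}

\begin{theorem}\label{ThWindow}
Let $d\ge1$, and let $\varrho$ be a density of bounded variation whose support is a compact interval containing $0$. There is a constant $C=C(d,\varrho,p)$ such that, for every sequence of windows $\Omega$, with high probability
\[
\frac{e^{-CY}}{|\Omega|}\le\tau_\Omega\le n_\Omega\le\frac{e^{CY}}{|\Omega|} .
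\]
In particular, for each fixed $\epsilon\in(0,1)$, with high probability
\[
\ln\tau_{\rm strong}=N\ln\frac1\epsilon+O\big(N^{1-\frac1{2d}}\ln^2N\big).
\]
\end{theorem}

\begin{proof}
By corollary \ref{CorShort}(a), with high probability $\tau_\Omega$ and $n_\Omega$ are the first real and the first integer $\Omega$-returns after $t_*$. By \eqref{TV}, it suffices to bound these for $H^\alpha$, conditionally on a regular $H$. The upper bound is proposition \ref{PropHit}.

For the lower bound, let $S$ be the projection of $\Omega$ onto $\R^J$. It contains $[-N^{-p},N^{-p}]^J$, so $S^{2\omega}\subset(1+\frac2N)S$. Moreover $\Omega$ contains $(1-\frac1N)\Omega+[-\omega,\omega]^N$, so $|\Omega|\ge(1-\frac1N)^N(2\omega)^k|S|$. These two facts give $|S^{2\omega}|\le\Theta|\Omega|$. By \eqref{visit}, the probability of a return between $t_*$ and $\Theta^{-2}/|\Omega|$ tends to $0$.
\end{proof}

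\subsection{Weak and real-part returns}

Let $\Phi$ be the Cram\'er rate function of the cosine of a uniform angle:
\[
\Phi(f)=\sup_{\beta\ge0}\Big(\beta f-\ln\int_0^1e^{\beta\cos2\pi\theta}\,d\theta\Big).
\]
It is positive and continuous on $(0,1)$. In this subsection we take $p=3$.

\begin{theorem}\label{ThWeak}
Let $d$ and $\varrho$ be as in theorem \ref{ThWindow}.

\emph{(a)} There is $f_0=f_0(d,\varrho)<1$ such that, for $f\in(f_0,1)$, both $\frac1N\ln\tau_{\rm weak}$ and $\frac1N\ln\tau_{\rm real}$ converge in probability to $\Phi(f)$.

\emph{(b)} For every $f\in(0,1)$, the same limit holds for the first weak return and the first real-part return after the time $t_*=e^{O(Y)}$. If $d=1$ or if the disorder is large, $t_*$ can be replaced by a constant $t_0(f)$.
\end{theorem}

\begin{proof}
We start with (b), and again work with $H^\alpha$ for a regular $H$. Consider the subsets of $\T^J$
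\[
S_1=\Big\{\Big|\sum_{j\in J}\ee(\theta_j)\Big|\ge fN-k\Big\},\qquad
S_2=\Big\{\sum_{j\in J}\cos2\pi\theta_j\ge fN+k+1\Big\}.
\]
Cram\'er's theorem holds for the variables $\ee(\theta_j)\in\mathbb C$, with the rate function $\Phi(|z|)$ by rotation invariance. Since $k=o(N)$, both $|S_1^{2\omega}|$ and $|S_2|$ are equal to $e^{-N\Phi(f)+o(N)}$. A weak return requires $t\lambda^\alpha_J\in S_1$. On the other hand $t\lambda_J^\alpha\in S_2^\omega$ implies a real-part return, hence a weak one. The limit now follows from \eqref{visit} and corollary \ref{CorHit}. The last assertion of (b) follows from corollary \ref{CorShort}(b) with $\kappa=1$.

For (a), apply corollary \ref{CorShort}(b) with the level $1-\kappa/2$, and let $t_0\geq1$ be the resulting constant. On $[\frac1{4D},t_0]$, the function $|\Tr U^t|/N$ converges uniformly to $|\int\ee(tE)\,d\nu(E)|$, whose maximum there is less than $1$. Let $f_0<1$ exceed both this maximum and $1-\kappa/2$. For $f>f_0$ there is then, with high probability, no weak return in $[\frac1{4D},t_*]$. On $[0,\frac1{4D}]$, both $|\Tr U^t|^2=\sum_{i,j}\cos2\pi t(\lambda_i-\lambda_j)$ and $\mathrm{Re}\Tr U^t$ are non-increasing. So the first return times are the first returns after $t_*$, and (b) applies.
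\end{proof}

\subsection{An arbitrary hopping matrix}

The geometry of $\Z^d$ was needed for the exact rate and for short times. Without any geometry, diagonal disorder still forces exponentially long waiting times.

\begin{theorem}\label{ThAny}
Let $\varrho$ be as in theorem \ref{ThWindow} and let $a_0>0$. There is $C=C(a_0,\varrho)$ with the following property. Let $H=A+\diag(V_x)$, where $A$ is any Hermitian $N\times N$ matrix with $\|A\|\le a_0$, and fix $\epsilon\in(0,1/C)$. Then with high probability the first strong return after the time $N^C$ lies between $(C\epsilon)^{-N}$ and $(C/\epsilon)^N$.
\end{theorem}

The proof is given in appendix \ref{AppAny}.

\subsection{Connection with quantum measurements and with the Fermi gas}

The recurrence time of \cite{ABN} corresponds to $\tau_{\rm real}$. As $f\to0$ we have $\Phi(f)=f^2+f^4/4+O(f^6)$. Theorem \ref{ThWeak}(b) thus recovers the exponent $Nf^2$ of \cite{ABN} at small thresholds, now for a correlated spectrum, and gives its correct form at all thresholds. Note also that $\Tr U^t/N$ is the survival amplitude of the uniform superposition of the eigenvectors, which is the state considered in \cite{KO}.

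Theorem \ref{ThWindow} also applies to a many-body system. Let $\mathbf H=\sum_{x,y}H_{xy}c_x^\dagger c_y$ be the Hamiltonian of free fermions in the random potential. It acts on a space of dimension $2^N$.

\begin{corollary}\label{CorFermi}
Let $d$ and $\varrho$ be as in theorem \ref{ThWindow}. Fix $\delta\in(0,1]$ and put $\gamma=\frac1\pi\arcsin\frac\delta2$. Let $\tau$ be the first return time for the condition $\|\ee(t\mathbf H)-1\|\le\delta$. With high probability,
\[
\ln\tau=N\ln\frac N{4e\gamma}+O(Y).
\]
\end{corollary}

\begin{proof}
The eigenvalues of $\mathbf H$ are the subset sums of the $\lambda_j$. The condition therefore says that every subset sum of the $t\lambda_j$ is within $\gamma$ of an integer. Choose representatives $\theta_j\in[-\gamma,\gamma]$ of the $t\lambda_j$. Since $\gamma\le\frac16$, adding one $\theta_j$ cannot carry a sum from $[-\gamma,\gamma]$ to the neighborhood of another integer. So the condition is an $\Omega$-return, where $\Omega$ is the set of vectors whose subset sums all lie in $[-\gamma,\gamma]$. This set is a window. Splitting it according to the number $m$ of positive coordinates, we find
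\[
|\Omega|=\sum_{m=0}^N\binom Nm\frac{\gamma^N}{m!\,(N-m)!}=\frac{\gamma^N}{N!}\binom{2N}N .
\]
We conclude with theorem \ref{ThWindow} and Stirling's formula.
\end{proof}

\section{Conclusion and open questions}

For the Anderson model, the correlations between the eigenvalues do not affect the exponential rate of the first return to a window, whatever the dimension and the disorder. Our method leaves three questions open.

The first is the analogue of the exponential limit law conjectured in \cite{Marchal}, which we do not prove. It would require excluding short integer vectors close to the subspace $K$, whereas we only bound the dimension of $K$. The second is to remove the transient in theorem \ref{ThWeak}(b) for $d\ge2$ at weak disorder. This requires a bound on $|\Tr U^t|$ for the states outside $I$, in particular at times of order $N$. The third concerns discrete potentials, for which \eqref{TV} fails.

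\begin{appendices}

\section{Proof of lemma \ref{LemOsc}}\label{AppOsc}

Since $\|M\|\le1$, the hypothesis gives $\alpha\le N^{-10}$. Put $r_0=N^{-3}/4$. For $u\in\mathbb C^N$ with $|u|_\infty\le r_0$, the matrix $H+\diag(u)$ has exactly one eigenvalue $\lambda_j(u)$ in each of the disjoint closed discs of radius $r_0$ centered at the $\lambda_j$. This eigenvalue is analytic in $u$.

Let $v=M\xi/|M\xi|$. Cauchy's estimate gives $|\partial_v\lambda_j(u)|\le2$ for $|u|_\infty\le r_0/2$. For such $u$, the Schwarz lemma then gives
\begin{equation}\label{Schwarz}
|\partial_v\lambda_j(u)-\partial_v\lambda_j(0)|\le32N^3|u|_\infty .
\end{equation}
Write $Z=Z'+sv$, where $Z'\perp v$ and $s$ is a standard Gaussian variable independent of $Z'$. Outside an event of probability $e^{-2N^2}$ we have $|Z'|\le3N$. Fix such a $Z'$ and consider $\phi(s)=\xi\cdot\lambda(\alpha Z'+\alpha sv)$ on the rectangle $|\mathrm{Re}\,s|\le2N$, $0\le\mathrm{Im}\,s\le1$. There $|\alpha Z'+\alpha sv|_\infty\le6N\alpha$, so \eqref{Schwarz} yields
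\[
\big|\phi'(s)-\alpha|M\xi|\big|\le192N^{9/2}\alpha^2|\xi|\le\tfrac12\alpha|M\xi| .
\]
The function $\phi$ is real on the real axis, and $\alpha|M\xi|\ge N^{10}$. Hence $\mathrm{Im}\,\phi(s)\ge\frac12N^{10}\,\mathrm{Im}\,s$.

In the integral $\int_{-2N}^{2N}\ee(\phi(s))e^{-s^2/2}ds$ we move the contour to the other three sides of the rectangle. The top side contributes $O(e^{-\pi N^{10}})$. The vertical sides and the Gaussian tails $|s|>2N$ contribute $O(e^{-2N^2})$. This proves the lemma. \qed

\section{Proof of proposition \ref{PropShort}}\label{AppShort}

We use the following consequence of the spectral theorem. Suppose that a Hermitian matrix $G$ has $\gap(G)\ge s$, and that a unit vector $\varphi$ satisfies $|(G-E)\varphi|\le r\le s/4$. Then $G$ has a normalized eigenpair $(E',\varphi')$ with
\begin{equation}\label{quasi}
|E'-E|\le r,\qquad|\varphi'-\varphi|\le4r/s .
\end{equation}

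Let $\ell=\lfloor\ln^3N\rfloor$, and place $\lfloor L/\ell\rfloor^d$ disjoint cubes $\Gamma$ of side $\ell$ in $\Lambda$. They cover all but $o(N)$ sites. We call a normalized eigenpair $(E,\varphi)$ of $H_\Gamma$ \emph{confined} if $E\in I$ and $|(H_\infty-E)\varphi|\le N^{-100}$, where $\varphi$ is extended by zero. This property depends only on the potential in $\Gamma$. Let $X_\Gamma(t)$ be the sum of $\ee(tE)$ over the confined eigenvalues of $H_\Gamma$.

\subsection{The mean for one cube}

We show that, uniformly for $0\le t\le N^{30}$,
\begin{equation}\label{meanX}
\E X_\Gamma(t)=\ell^d\big(\widehat\nu_I(t)+o(1)\big).
\end{equation}
Let $\Gamma^\circ$ be the set of sites at distance more than $\ln^2N$ from the complement of $\Gamma$. Let $\mathcal G$ be the event that
\[
\sum_{x\in\Gamma^\circ}\sum_{y\notin\Gamma}Q(x,y)\le N^{-200},\qquad\gap(H_\Gamma)\ge\frac1N,
\]
and that no eigenvalue of $H_\Gamma$ is within $1/N$ of an endpoint of $I$. By propositions \ref{PropWM} and \ref{PropLoc}, $\P(\mathcal G)=1-o(1)$.

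Let $(E_\varphi,\varphi)$ run over the normalized eigenpairs of $H_\infty$ in $I$. The eigenvalues are simple, so averaging over time in the definition of $Q$ gives
\begin{equation}\label{Wiener}
\sum_\varphi|\varphi(x)|^2|\varphi(y)|^2\le Q(x,y)^2 .
\end{equation}
Let $\mathcal F$ be the set of those $\varphi$ with $\max_{\Gamma^\circ}|\varphi|\ge1/N$. On $\mathcal G$, by \eqref{Wiener}, each $\varphi\in\mathcal F$ has norm at most $N^{-199}$ outside $\Gamma$. By \eqref{quasi}, the pair $(E_\varphi,\varphi)$ is then within $N^{-190}$ of an eigenpair of $H_\Gamma$, which is therefore confined. By orthogonality, distinct $\varphi$ give distinct eigenvalues of $H_\Gamma$. Let $N_\Gamma$ be the number of eigenvalues of $H_\Gamma$ in $I$. On $\mathcal G$ we obtain
\begin{equation}\label{err1}
\Big|X_\Gamma(t)-\sum_{\varphi\in\mathcal F}\ee(tE_\varphi)\Big|\le1+N_\Gamma-|\mathcal F| .
\end{equation}

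Next consider $W(t)=\sum_\varphi\ee(tE_\varphi)\sum_{x\in\Gamma^\circ}|\varphi(x)|^2$. It is bounded by $\ell^d$ and has mean $|\Gamma^\circ|\,\widehat\nu_I(t)$. For $x\in\Gamma^\circ$, \eqref{Wiener} gives
\[
\sum_{\varphi\notin\mathcal F}|\varphi(x)|^2=\sum_y\sum_{\varphi\notin\mathcal F}|\varphi(x)|^2|\varphi(y)|^2\le\sum_y\min\big(N^{-2},Q(x,y)^2\big)\le\frac1N\sum_yQ(x,y).
\]
On $\mathcal G$, the total mass of the functions of $\mathcal F$ outside $\Gamma^\circ$ is at most $|\Gamma\setminus\Gamma^\circ|+1$. Therefore, on $\mathcal G$,
\begin{equation}\label{err2}
\Big|W(t)-\sum_{\varphi\in\mathcal F}\ee(tE_\varphi)\Big|\le|\Gamma\setminus\Gamma^\circ|+1+\frac1N\sum_{x\in\Gamma^\circ}\sum_yQ(x,y).
\end{equation}
The right-hand side has mean $o(\ell^d)$. Taking $t=0$ gives $\E(\mathbf 1_{\mathcal G}|\mathcal F|)=(\kappa+o(1))\ell^d$. By proposition \ref{PropDOS} we also have $\E N_\Gamma=(\kappa+o(1))\ell^d$. So the right-hand side of \eqref{err1} has mean $o(\ell^d)$ on $\mathcal G$, and \eqref{meanX} follows from \eqref{err1} and \eqref{err2}.

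\subsection{Case $t\le N^{30}$}

The variables $X_\Gamma(t)$ are independent and bounded by $\ell^d$. We apply Hoeffding's inequality on a time grid of mesh $1/N$ and use \eqref{meanX}. With high probability, $\sum_\Gamma X_\Gamma(t)=N\widehat\nu_I(t)+o(N)$ for all $t\in[0,N^{30}]$.

With high probability we also have $\gap(H)\ge N^{-3}$. By \eqref{quasi}, each confined pair is then within $N^{-90}$ of an eigenpair $(\lambda_j,\psi_j)$ of $H$. The confined vectors are orthogonal, so they give distinct indices $j$. Let $\mathcal J$ be the set of these indices. We have $|\mathcal J|=\kappa N+o(N)$, and $\dist(\lambda_j,I)\le N^{-90}$ for $j\in\mathcal J$. Since $\nu$ has no atoms, proposition \ref{PropDOS} shows that $\mathcal J$ differs from $\{j:\lambda_j\in I\}$ by $o(N)$ indices. This proves the proposition for $t\le N^{30}$.

\subsection{Case $N^{30}\le t\le T_1$}

Fix $H$ as above and take $\alpha=N^{-15}$. Split $\mathcal J$ into at most $\ell^d$ classes, each containing at most one index coming from each cube. Let $J$ be a class, and let $\Gamma_j$ be the cube of $j\in J$. For $a$ supported in $J$ we have
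\[
\sum_{x\in\Gamma_j}(Ma)_x=\sum_{i\in J}a_i\sum_{x\in\Gamma_j}|\psi_i(x)|^2=a_j+O(N^{-80}|a|).
\]
By the Cauchy--Schwarz inequality, $|Ma|\ge\frac12\ell^{-d/2}|a|\ge N^{10}\alpha|a|$. So \eqref{indep} holds for $t\ge N^{30}$.

Fix $c\in(0,1)$, put $\beta=2c\ell^{-d}$, and let $\zeta\in\{\pm1,\pm i\}$. We apply \eqref{indep} to $F(\theta)=\exp\big(\beta\,\mathrm{Re}\,\zeta\sum_{j\in J}\ee(\theta_j)\big)$. Its integral is at most $e^{\beta^2N/4}$, and $\sum_a|\widehat F(a)|\le e^{\beta N}$. Markov's inequality gives
\[
\P_Z\Big(\mathrm{Re}\,\zeta\sum_{j\in J}\ee(t\lambda_j^\alpha)\ge cN\ell^{-d}\Big)\le2\exp\big(-c^2N\ell^{-2d}\big).
\]
We sum this bound over $\zeta$, over the classes and over a grid of mesh $1/N$ in $[N^{30},T_1]$. The total tends to $0$ because $\ln T_1=o(N\ell^{-2d})$. Hence with high probability $|\sum_{j\in\mathcal J}\ee(t\lambda_j^\alpha)|\le3cN$ on the whole interval.

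With high probability $|\lambda^\alpha-\lambda|_\infty\le1/N$, so $\mathcal J$ also differs from $\{j:\lambda^\alpha_j\in I\}$ by $o(N)$ indices. Moreover $\widehat\nu_I(t)=o(1)$ for $t\ge N^{30}$. As $c$ is arbitrary, the required convergence on $[N^{30},T_1]$ holds for $H^\alpha$. By \eqref{TV} it holds for $H$. \qed

\section{Proof of theorem \ref{ThAny}}\label{AppAny}

Dirichlet's theorem, applied to the vector $\lceil N^C\rceil\lambda$, gives a strong return at a time $m\lceil N^C\rceil$ with $1\le m\le\lceil2/\epsilon\rceil^N$. This proves the upper bound. For the lower bound we label the sites $1,\dots,N$, choose $D$ with $\|H\|\le D-1$, and take $p=3$.

\subsection{The largest singular values}

We show that there is a constant $c\ge1$ such that, with probability $1-O(1/N)$,
\begin{equation}\label{profile}
\sigma_1\cdots\sigma_r\ge e^{-cr^2}\qquad\text{for all integers } r\in[\ln N,N].
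\end{equation}
Let $P_r=\det\big((H^{i-1})_{xx}\big)_{1\le i,x\le r}$. We regard it as a polynomial in $V_1,\dots,V_r$, the other variables being fixed. Its homogeneous part of highest degree is the Vandermonde determinant, so one of its coefficients is $\pm1$. Moreover $\chi_x(z)=\chi(z)\sum_{i\ge1}(H^{i-1})_{xx}z^{-i}$. Hence $P_r$ is also the determinant formed by the $r$ leading coefficients of $\chi_1,\dots,\chi_r$. It therefore has degree at most $r$ in each variable.

Let $q(v)=q_0\prod_i(v-\zeta_i)$ have degree at most $r$, and let $b\neq0$ be one of its coefficients. Then $|b|\le|q_0|\prod_i(1+|\zeta_i|)$. By H\"older's inequality,
\[
\E\,\Big|\frac b{q(V_1)}\Big|^{\frac1{2r}}\le\max\Big(1,\ \sup_{\zeta\in\mathbb C}\E\Big(\frac{1+|\zeta|}{|V_1-\zeta|}\Big)^{\frac12}\Big)\le C .
\]
Applying this to each variable in turn gives $\E|P_r|^{-1/(2r)}\le C^r$. So $|P_r|\ge e^{-C'r^2}$ with probability at least $1-e^{-r}$. Finally $(H^{i-1})_{xx}=\sum_jM_{xj}\lambda_j^{i-1}$, so that $|P_r|\le\sigma_1\cdots\sigma_r\,N^{r/2}D^{r^2/2}$. This proves \eqref{profile}.

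\subsection{Summing over the time scales}

Assume \eqref{profile} and $\gap(H)\ge N^{-3}$. Let $s\ge11c\ln N$ and let $n(s)$ be the number of singular values at least equal to $e^{-s}$. By \eqref{profile}, $n(s)\ge r-cr^2/s$ for every integer $r\in[\ln N,N]$. Choosing $r=\lfloor s/(2c)\rfloor$ or $r=N$, we get
\[
n(s)\ge\frac s{5c}\quad\text{if }s\le2cN,\qquad\qquad n(s)\ge N-\frac{cN^2}s\ge\frac N2\quad\text{if }s\ge2cN .
\]
Lemma \ref{LemCoord} gives a set $J$ of $n(s)$ indices such that $|Ma|\ge e^{-s}|a|/N$ for $a$ supported in $J$. So corollary \ref{CorInd} applies with $\alpha=e^{-2s}$.

Assume that $b=\ln\frac1{2\epsilon}$ is at least $50c$, and put $T=(2e^{50c}\epsilon)^{-N}$. By \eqref{visit} and \eqref{TV}, the probability that $H$ has a strong return in $[e^{4s},\min(e^{8s},T)]$ is at most
\begin{equation}\label{scale}
CN^4\min(e^{8s},T)\,e^{-b\,n(s)}+O(1/N).
\end{equation}
If $s\le bN/20$, then $b\,n(s)\ge10s$, and the first term is $O(e^{-s})$. If $s\ge bN/20$, then $b\,n(s)\ge bN-20cN$, and the first term is $O(N^4e^{-30cN})$. In both cases \eqref{scale} is $O(1/N)$. The intervals corresponding to $s=2^i\cdot11c\ln N$, for $O(\ln N)$ values of $i\ge0$, cover $[N^{44c},T]$. The theorem follows. \qed

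\end{appendices}

\end{document}
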